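# On the Chvátal rank of lifted and cloned TSP facets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two standard ways of extending an inequality for the symmetric *Traveling Salesman Problem* (TSP) to a larger graph are 0-node lifting and edge cloning. Caprara, Fischetti and Letchford asked whether these operations preserve mod-2 cuts, and whether they never increase the Chvátal rank with respect to the subtour relaxation. We show that the rank of a facet can grow from constant to linear. For infinitely many $n$ we construct a facet on $n$ nodes whose Chvátal rank and split rank are both $\Theta(n)$. It arises from a facet of Chvátal rank at most 4 by duplicating $n/16$ nodes, and from another such facet by cloning $n/16$ edges. The answer for mod-$k$ cuts is positive for every $k$. They are always preserved by 0-node lifting. They are preserved by edge cloning whenever the cut defines a facet other than a nonnegativity facet and the cloned inequality is valid.

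**Key words.** integer programming – Chvátal rank – split rank – mod-$k$ cuts – lifting – symmetric traveling salesman problem

## 1. Introduction

Many families of facets of the *Symmetric TSP* (STSP) polytope are described by giving a few primitive members and closing them under two operations. *Clique lifting*, or *0-node lifting*, replaces a node by several copies. *Edge cloning* duplicates a pair of nodes. Both were studied by Naddef and Rinaldi [13], and their asymmetric versions by Balas and Fischetti [1] and Fischetti [9]. It is natural to regard the resulting inequalities as variants of the primitive one, and to expect them to be no harder to derive.

The usual measure of this difficulty is the Chvátal rank with respect to the subtour relaxation. Chvátal, Cook and Hartmann [7] showed that the rank of this relaxation grows at least linearly with the number of nodes, and Cook and Dash [8] extended the bound to a stronger operator. The ranks of particular classes of facets are studied in [4,12]. These results do not compare an inequality with its liftings.

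That comparison was proposed by Caprara, Fischetti and Letchford [6, Sect. 4]. They proved that the extended comb inequalities, which the two operations generate from the 2-matching inequalities, are still mod-2 cuts. They asked whether in general the operations preserve mod-2 cuts and do not increase the Chvátal rank. Their partial answer [6, Theorems 11 and 12] extends a given mod-$k$ derivation when its multipliers satisfy certain sign conditions and, for cloning, two equations.

The closest other result we know is the parsimonious property of Goemans and Bertsimas [10]: for metric costs, relaxing the degree equations to inequalities does not change the subtour bound. By duality, clique lifting then maps Chvátal-Gomory cuts to Chvátal-Gomory cuts, although with no control on the modulus. The parsimonious property can fail for stronger relaxations [14,16]. To our knowledge, no facet was known whose rank increases under either operation.

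In this paper we show that each operation, applied once at each of linearly many places, can turn a facet of Chvátal rank at most 4 into a facet of Chvátal rank $\Theta(n)$, where $n$ is the number of nodes. The lower bound holds even for split cuts. Hence the rank of a lifted or cloned facet is not bounded by any function of the original rank. We also show that nothing of the kind happens for mod-$k$ cuts. For the STSP, the condition in [6] for clique lifting can be dropped. For facets other than nonnegativity facets, the conditions for cloning can be replaced by the validity of the cloned inequality.

The example rests on a parity argument over many small cells. Before lifting, two rounds of cuts prove that a certain quantity in each cell is twice an integer form, and one further cut adds up these parities. After lifting, the quantity is still even, but the cell admits twelve paths whose sum vanishes modulo 2, and this hides the parity from integer linear forms. We can then embed a Tseitin system on an expander. The last step adapts the rank argument of Buresh-Oppenheim et al. [5] for such systems, using locally consistent distributions in the spirit of Grigoriev [11].

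Section 2 defines the operations and treats mod-$k$ cuts. Section 3 introduces the new facets. Sections 4 and 5 bound their rank before and after lifting, and Sect. 6 lists some open questions.

## 2. Lifting and cloning of mod-$k$ cuts

Let $G=(V,E)$ be the complete graph on $n\ge5$ nodes. We write $E(S)$ for the edges inside $S$, $\delta(S)$ for the edges leaving $S$, and $E(S:S')$ for the edges between disjoint sets $S$ and $S'$. We abbreviate $x(E(S:S'))$ to $x(S:S')$, and identify paths and tours with their incidence vectors. The subtour polytope $P$ is given by

$$x(\delta(v))=2\quad (v\in V),\tag{1}$$
$$x(E(S))\le |S|-1\quad (2\le |S|\le n-1),\tag{2}$$
$$x_e\ge 0\quad (e\in E).\tag{3}$$

Given (1), constraint (2) is equivalent to $x(\delta(S))\ge2$.

Let $P^{(r)}$ be the $r$-th Chvátal closure of $P$. The split closures are defined by $P^{[0]}:=P$ and

$$P^{[r+1]}:=\bigcap_{f\in\mathbb Z^E,\ f_0\in\mathbb Z}\operatorname{conv}\{x\in P^{[r]}: f^Tx\le f_0\ \text{ or }\ f^Tx\ge f_0+1\}.$$

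The *Chvátal rank* of an inequality is the least $r$ for which it holds on $P^{(r)}$, and its *split rank* is defined likewise. Since $P^{[r]}\subseteq P^{(r)}$, the split rank is at most the Chvátal rank. We use two facts from [15, Chap. 23]. The Chvátal closure $Q^{(1)}$ of a rational polytope $Q$ is defined by finitely many Chvátal-Gomory cuts, and $F^{(r)}=F\cap Q^{(r)}$ for every face $F$ of $Q$.

An inequality $\alpha^Tx\le\alpha_0$ with integer data is a *mod-$k$ cut* if there are multipliers $u_v\in\frac1k\mathbb Z$ and $\lambda_S\in\frac1k\mathbb Z_+$ for (1) and (2) such that

$$\alpha_{ij}\le u_i+u_j+\sum_{S\ni i,j}\lambda_S\quad(ij\in E),\qquad 2\sum_v u_v+\sum_S\lambda_S(|S|-1)<\alpha_0+1.\tag{4}$$

We do not require the multipliers to lie in $[0,1)$. Splitting off their integer parts shows that, up to equations (1), this makes no difference for facets not defined by (2) or (3).

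We recall the operations in the form used in [6]. The *loop coefficient* of a node $v$ is

$$\alpha_{vv}:=\max\{\alpha_{iv}+\alpha_{vj}-\alpha_{ij}: i,j,v\text{ distinct}\}.\tag{5}$$

*Clique lifting* replaces each node $v$ by a nonempty set $Q_v$. Edges between $Q_i$ and $Q_j$ get coefficient $\alpha_{ij}$, and edges inside $Q_v$ get $\alpha_{vv}$. The right-hand side grows by $\sum_v\alpha_{vv}(|Q_v|-1)$.

*Cloning* applies to an edge $h\ell$ with $\Delta:=\alpha_{hh}+\alpha_{\ell\ell}-2\alpha_{h\ell}>0$. It adds nodes $h'$ and $\ell'$, which have the same coefficients as $h$ and $\ell$ towards $V\setminus\{h,\ell\}$. The edges $h\ell'$, $h'\ell$ and $h'\ell'$ get $\alpha_{h\ell}$. The edges $hh'$ and $\ell\ell'$ get $\alpha_{hh}-\Delta$ and $\alpha_{\ell\ell}-\Delta$. The right-hand side grows by $\alpha_{hh}+\alpha_{\ell\ell}-\Delta$. The cloned inequality need not be valid.

Put

$$c_{ij}:=\alpha_{ii}+\alpha_{jj}-2\alpha_{ij},\qquad \gamma:=\sum_v\alpha_{vv}-\alpha_0.\tag{6}$$

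Given (1), the inequality reads $c^Tx\ge2\gamma$, and by (5) the vector $c$ satisfies the triangle inequalities. This is the tight triangular form of [13]. After either operation we evaluate (6) by giving each copy of $v$ the old number $\alpha_{vv}$. Clique lifting then creates copies at distance 0 and leaves $\gamma$ unchanged. Cloning has $\Delta=c_{h\ell}$, sets $c_{hh'}=c_{\ell\ell'}=2\Delta$, and increases $\gamma$ by $\Delta$.

A *$k$-packing* assigns an integer weight $\mu_S$ to each cut $\{S,V\setminus S\}$ of $G$. The weights $\mu_v$ of the singleton cuts are free, and all others are nonnegative. If $d(i,j)$ is the total weight of the cuts separating $i$ from $j$, we require each *slack* $kc_{ij}-d(i,j)$ to be a nonnegative even integer. The *value* of the packing is the sum of its weights.

**Lemma 1.** *Let $c$ and $\gamma$ be given by (6) for arbitrary integers $\alpha_{vv}$. Then $\alpha^Tx\le\alpha_0$ is a mod-$k$ cut if and only if some $k$-packing has value greater than $k(\gamma-1)$.*

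*Proof.* Given (4), put $\mu_S:=k\lambda_S$ and $\mu_v:=k(\alpha_{vv}-2u_v-\sum_{S\ni v}\lambda_S)$, adding up the weights of complementary sets. The slack of $ij$ and the value are, respectively,

$$2k\Big(u_i+u_j+\sum_{S\ni i,j}\lambda_S-\alpha_{ij}\Big)\quad\text{and}\quad k\Big(\sum_v\alpha_{vv}-2\sum_vu_v-\sum_S\lambda_S(|S|-1)\Big).$$

This proves one direction.

Conversely, choose a shore of each nonsingleton cut and solve the same relations for $\lambda$ and $u$. The inequalities (4) hold, and all numbers $2ku_v$ and $k(u_i+u_j)$ are integer. So either all $ku_v$ are integer, or all lie in $\frac12+\mathbb Z$. In the second case, subtract $1/(2k)$ from every $u_v$, and add $1/k$ to both $u_w$ and $\lambda_{V\setminus\{w\}}$ for one node $w$. This leaves both expressions in (4) unchanged. □

The value of a packing is at most $kc^Tx/2$ for any tour $x$, so a mod-$k$ cut has a maximum packing. If two cuts $S,S'$ of positive weight cross, shift one unit of weight from them to $S\cap S'$ and $S\cup S'$. This keeps the value and lowers each $d(i,j)$ by 0 or 2. It also lowers the sum of $\mu_S|S||V\setminus S|$ over the nonsingleton cuts.

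Hence some maximum packing is cross-free, and can be put in *tree form*. That is, there are a tree and a position $\tau(v)$ in it for each node $v$, such that each nonsingleton cut $S$ is induced by exactly $\mu_S$ tree edges. Every tree edge has at least two nodes on each side, and

$$d(i,j)=\mu_i+\mu_j+\operatorname{dist}(\tau(i),\tau(j)).$$

For $X\subset V$, let $\Gamma(X)$ be the set of nodes outside $X$ having zero slack to some node of $X$. The next lemma plays the role that splitting-off plays in [10].

**Lemma 2.** *In a maximum packing in tree form, let $X$ be a single node at position $p$, or two nodes at position $p$ with positive slack between them. Then $|\Gamma(X)|\ge2$, and no tree edge at $p$ has all of $\Gamma(X)$ on its far side.*

*Proof.* If $\Gamma(X)\subseteq\{i\}$ for some $i\notin X$, add 1 to the weight of $X\cup\{i\}$, add 1 to $\mu_v$ for each $v\in X$, and subtract 1 from $\mu_i$. If $\Gamma(X)$ lies beyond a tree edge at $p$, move $X$ across this edge and add 1 to $\mu_v$ for each $v\in X$. In the latter case the cut of the edge may disappear, but only if $|X|=2$.

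Both changes increase the value. Each $d(i,j)$ either stays the same or grows by 2, and it grows only for pairs with positive slack. This contradicts maximality. □

**Theorem 1.** *Let $\alpha^Tx\le\alpha_0$ be an STSP mod-$k$ cut.*

*(a) Every inequality obtained from it by clique lifting is a mod-$k$ cut.*

*(b) Cloning an edge $h\ell$ gives a mod-$k$ cut provided that*

$$\alpha_{ih}+\alpha_{j\ell}\le\alpha_{ij}+\alpha_{h\ell}\quad\text{for all distinct } i,j\in V\setminus\{h,\ell\}.\tag{7}$$

*(c) If the cut defines a facet other than a nonnegativity facet and the cloned inequality is valid, then (7) holds.*

*Proof.* Take a maximum packing in tree form.

(a) For distinct $i,j\in\Gamma(v)$ we have

$$0\le k(c_{iv}+c_{vj}-c_{ij})\le d(i,v)+d(v,j)-d(i,j)=2\mu_v+2s,$$

where $s$ counts the edges common to the tree paths from $\tau(v)$ to $\tau(i)$ and $\tau(j)$. If $\mu_v<0$, all these paths share their first edge, contrary to Lemma 2. So all weights are nonnegative. Replacing each cut $S$ by $\bigcup_{v\in S}Q_v$ therefore gives a packing of the same value for the lifted inequality, and Lemma 1 applies.

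(b) Condition (7) says that $c_{ij}+c_{h\ell}\le c_{ih}+c_{j\ell}$. Hence, for distinct $i\in\Gamma(h)$ and $j\in\Gamma(\ell)$ outside $\{h,\ell\}$,

$$d(i,j)+kc_{h\ell}\le d(i,h)+d(j,\ell).\tag{8}$$

Suppose that $\tau(h)\ne\tau(\ell)$, and consider the tree path between them. By Lemma 2, some $i\in\Gamma(h)$ lies on the same side of its first edge as $h$, and some $j\in\Gamma(\ell)$ lies on the same side of its last edge as $\ell$. Then

$$d(i,j)+d(h,\ell)=d(i,h)+d(j,\ell)+2\operatorname{dist}(\tau(h),\tau(\ell)),$$

contradicting (8). So $h$ and $\ell$ have the same position $p$.

Suppose that $h\ell$ has positive slack. By (8), the paths from $p$ to $\tau(i)$ and $\tau(j)$ share their first edge for all distinct $i\in\Gamma(h)$ and $j\in\Gamma(\ell)$. These pairs form a connected graph on $\Gamma(h)\cup\Gamma(\ell)$. Thus the whole union lies beyond one edge, contradicting Lemma 2 for $X=\{h,\ell\}$.

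It follows that $\mu_h+\mu_\ell=k\Delta$. Place $h'$ and $\ell'$ at $p$ with weights $\mu_h$ and $\mu_\ell$. The slacks of $hh'$ and $\ell\ell'$ are $2\mu_\ell$ and $2\mu_h$, which are nonnegative by (a). Every other new slack equals an old one. The value grows by $k\Delta$, as Lemma 1 requires.

(c) Every edge $ij$ lies in a tour with $c^Tx=2\gamma$. Replace it by the path $i\,h'\,\ell'\,j$. Validity gives $c_{ih}+\Delta+c_{j\ell}-c_{ij}\ge2\Delta$, which is (7). □

**Corollary 1.** *Clique lifting maps an STSP facet of Chvátal rank at most 1 to an inequality of rank at most 1. So does edge cloning, if the facet is not a nonnegativity facet and the cloned inequality is valid.*

*Proof.* The STSP polytope and $P^{(1)}$ have the same affine hull (1). So the inequality defines a facet of $P^{(1)}$, and is a Chvátal-Gomory cut up to scaling and (1). By rational LP duality, that cut is a mod-$k$ cut for some $k$. Both operations depend only on $(c,\gamma)$ and commute with scaling, so Theorem 1 applies. □

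## 3. A family of facets for the symmetric TSP

Let $N\ge5$ be odd. The node set consists of $N$ disjoint *cells*, each with a *type* $(q,t)\in\{1,2\}^2$. A cell $U$ of type $(q,t)$ has $10+q+2t$ nodes, partitioned into

$$A=\{a_1,\dots,a_{t+2}\},\quad B=\{b_1,\dots,b_{t+2}\},\quad Y=\{y_1,y_2\},\quad Z=\{z_1,z_2\},$$
$$M=\{m_1,m_2,w_1,\dots,w_q\}.$$

Nodes of $A\cup Y$ are *positive*, and nodes of $B\cup Z$ are *negative*. Put $C:=A\cup B$ and $I:=\{a_1,b_1,a_2,b_2\}$. The laminar family $\mathcal L$ contains, for each cell, the sets $U$, $C$, $I$ and the five *teeth*

$$\{a_1,b_1\},\quad\{a_2,b_2\},\quad\{y_1,m_1\},\quad\{z_1,m_2\},\quad\{y_2,z_2\}.$$

The set $R$ of *regular* edges consists of the following, where (i)–(iv) refer to each single cell:

(i) the five edges forming the teeth;

(ii) $a_1a_2$, $b_1b_2$, and the edges of $E(A:B)\setminus E(I)$;

(iii) $y_1y_2$, $z_1z_2$, $y_1z_1$, and the edges of $E(M)$;

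(iv) the edges of $E(A:Y\cup M)$ and $E(B:Z\cup M)$;

(v) all edges joining a positive and a negative node in different cells.

We study the inequality

$$x(R)+\sum_{S\in\mathcal L}x(E(S))\le n-1+\sum_{S\in\mathcal L}(|S|-1).\tag{9}$$

It is denoted by $\mathcal I_N(q,t)$ when all cells have type $(q,t)$. Given (1), it is equivalent to $\sigma(x)\ge1$, where

$$\sigma(x):=\sum_{e\notin R}x_e+\sum_{S\in\mathcal L}\big(|S|-1-x(E(S))\big).\tag{10}$$

**Lemma 3.** *Clique lifting of $w_1$ into two copies changes a cell of type $(1,t)$ in (9) into one of type $(2,t)$. Cloning $a_3b_3$ changes a cell of type $(q,1)$ into one of type $(q,2)$.*

*Proof.* Let $\operatorname{lev}(i,j)$ count the members of $\mathcal L$ containing $i$ and $j$. The coefficient of $ij$ is $\operatorname{lev}(i,j)$, plus 1 if $ij\in R$. In (5), the levels contribute at most the number of members containing $v$. The regular edges contribute at most 2, with equality only if $iv,vj\in R$ and $ij\notin R$.

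For $v=w_1$, this equality forces $i,j\in C$, and then the levels contribute at most 0. So the loop coefficient is at most 2, and $m_1,m_2$ attain this value. The new edge $w_1w_2$ gets coefficient 2 and the right-hand side grows by 2, in agreement with (9).

For $v=a_3$ the loop coefficient is 4, attained by $b_1,b_3$, and the same holds for $b_3$. Since $a_3b_3$ has coefficient 3, we get $\Delta=2$. So $a_3a_4$ and $b_3b_4$ get coefficient 2, and the right-hand side grows by 6. This again agrees with (9). □

Each term of (10) is nonnegative on $P$. Hence $F:=\{x\in P:\sigma(x)=0\}$ is a face of $P$. For a given cell, define the integer affine forms

$$\xi:=x_{b_1b_2},\qquad \eta:=|M|-1-x(E(M)).$$

**Lemma 4.** *Every $x\in F$ satisfies, in each cell,*

$$x(A:V\setminus C)=2\xi,\quad x(B:V\setminus C)=2-2\xi,\quad x(C:M)=2\eta,\quad x_{y_1z_1}<1.\tag{11}$$

*Moreover,*

$$N=\sum_{\text{cells}}\Big(2\big(1+\xi-x_{y_1y_2}-x(A:Y)\big)-x_{y_1z_1}-x(A:M)\Big).\tag{12}$$

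*The face $F$ contains no tour, so (9) is valid.*

*Proof.* The tooth edges have value 1, and $x(E(I))=3$ gives $x_{a_1a_2}=1-\xi$. Subtracting the degree equations of $B$ from those of $A$ gives

$$x(A:V\setminus C)-x(B:V\setminus C)=4\xi-2.$$

Together with $x(\delta(C))=2$, this proves the first two equations in (11). The third is the sum of the degree equations of $M$.

Suppose that $x_{y_1z_1}=1$, and let $S:=M\cup\{y_1,z_1\}$. All support edges leaving $S$ end in $C$. Since $x(\delta(S))\ge2=x(\delta(C))$, we get $x(\delta(S\cup C))=0$, which is impossible.

By (11) and the degree equations of $Y$, the summand in (12) equals $x(A\cup Y:V\setminus U)$. The edges between cells have total value $N$, and each regular one has exactly one positive end. This proves (12).

For a tour in $F$ we would have $x_{y_1z_1}=0$ and $\xi\in\{0,1\}$. By (11), $x(A:M)$ would be 0 or $2\eta$. Then (12) would make $N$ even. □

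A tour with $\sigma(x)=1$ is *tight*. Exactly one term of (10) is nonzero on it, and we call the corresponding edge or set its *defect*.

A Hamiltonian path of $C$ or of $U$ is *clean* if it uses only regular edges and visits each member of $\mathcal L$ inside its node set consecutively. A clean path of $U$ is *positive* if both its ends are positive, and *negative* if both are negative.

The construction is invariant under the *mirror* map $a_i\leftrightarrow b_i$, $y_i\leftrightarrow z_i$, $m_1\leftrightarrow m_2$, applied to all cells. It is also invariant under exchanging the indices 1 and 2, or 3 and 4, inside $C$.

We write paths as words. The symbol $\langle A\rangle$ stands for any clean path of $C$ with both ends in $A$, and $\langle B\rangle$ for its mirror image. One example is $a_1b_1b_2a_2b_3a_3$, continued by $b_4a_4$ if $t=2$. By symmetry, the pairs of ends of such paths form a connected graph on $A$. Let $W$ list the nodes $w_i$ in any order. Let $K$ be $a_3b_3$ if $t=1$, and $a_3b_3a_4b_4$ if $t=2$. Finally, put

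$$\rho:=y_1m_1Wm_2z_1z_2y_2,\qquad \psi:=m_1y_1y_2z_2z_1m_2.$$

The following paths are clean, and remain so if $\psi$ is reversed:

$$\langle A\rangle\rho,\qquad \rho\langle A\rangle,\qquad \psi W\langle A\rangle,\qquad W\psi\langle A\rangle.\tag{13}$$

So every node of $A\cup Y\cup M$ is an end of a clean path of $U$ whose other end is positive.

**Lemma 5.** *Every irregular edge and every member of $\mathcal L$ is the defect of a tight tour.*

*Proof.* Consider an irregular edge between two cells. Up to mirroring, neither end is negative. The edge joins two paths from (13) into a path with positive ends. We close this path through the other $N-2$ cells, using negative and positive paths alternately.

For the defect $U$, treat $\rho$ and $\langle A\rangle$ as two separate positive pieces. Arrange them with paths of the other cells in an alternating cycle of $N+1$ pieces.

For any other defect, it suffices to find a Hamiltonian path of its cell with only that defect and with ends of opposite sign. The other $N-1$ cells can then alternate. The table covers all cases up to symmetry.

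| Defect | Path |
|---|---|
| edge $a_1b_2$ | $\rho\,a_2b_2a_1b_1K$ |
| edge $a_2a_3$ | $\rho\,a_1b_1b_2a_2K$ |
| edge $a_3a_4$ | $\rho\,a_1b_1b_2a_2b_3a_3a_4b_4$ |
| edge $a_iz_1$ | $\langle A\rangle z_1m_2Wm_1y_1y_2z_2$ |
| edge $a_iz_2$ | $z_1m_2Wm_1y_1y_2z_2\langle A\rangle$ |
| edge $y_1m_2$ | $y_2z_2z_1m_2y_1m_1W\langle B\rangle$ |
| edge $y_2m_1$ | $y_1m_1y_2z_2z_1m_2W\langle B\rangle$ |
| edge $y_2m_2$ | $y_1m_1W\langle B\rangle z_2y_2m_2z_1$ |
| edge $y_1w_i$ | $y_2z_2z_1m_2Wy_1m_1\langle B\rangle$ |
| edge $y_2w_i$ | $y_1m_1Wy_2z_2z_1m_2\langle B\rangle$ |
| edge $y_1z_2$ | $y_2z_2y_1m_1W\langle A\rangle m_2z_1$ |
| set $\{a_1,b_1\}$ | $\rho\,a_1a_2b_2b_1K$ |
| set $\{y_1,m_1\}$ | $y_1y_2z_2z_1m_2Wm_1\langle B\rangle$ |
| set $\{y_2,z_2\}$ | $y_2y_1m_1W\langle A\rangle m_2z_1z_2$ |
| set $I$ | $\rho\,a_1b_1Ka_2b_2$ |
| set $C$ | $y_1m_1a_1b_1b_2a_2Wm_2z_1z_2y_2K$ |

□

**Theorem 2.** *For every odd $N\ge5$ and every choice of cell types, (9) defines a facet of the STSP polytope.*

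*Proof.* Call $f\in\mathbb R^E$ *balanced* if it has the same value on any two tight tours with the same defect. The incidence vectors of the sets $\delta(v)$, and of the sets $E(S)$ with $S\in\mathcal L$, are balanced. We show that any balanced $f$ can be made zero on $R$ by subtracting multiples of these vectors.

*Edges between cells.* Let $i,i'$ be positive and $j,j'$ negative nodes in four distinct cells. Concatenate positive and negative paths alternately so as to obtain a subpath $i\,j\cdots j'\,i'$, with $j\cdots j'$ covering three cells. Close the tour by an edge between two positive nodes. Reversing $j\cdots j'$ keeps the defect, so

$$f_{ij}+f_{i'j'}=f_{ij'}+f_{i'j}.$$

By passing through a node of a further cell, this identity extends to the cases where $i,i'$ share a cell or $j,j'$ share a cell. Therefore $f_{ij}=\pi_i+\pi_j$ on the edges (v), for some vector $\pi$. Subtracting degree vectors, we may assume that $f=0$ on these edges.

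Now all positive paths of a cell have the same value $\theta^+$, and all its negative paths have the same value $\theta^-$. Likewise, clean paths from a given node of $M$ have equal values if their other ends have the same sign. Exchanging the signs of two cells in a tight tour shows that $\theta^+-\theta^-$ is the same in all cells. Comparing

$$y_1m_1\langle A\rangle Wm_2z_1z_2y_2\quad\text{with}\quad z_2y_2y_1m_1\langle A\rangle Wm_2z_1$$

gives $\theta^+-\theta^-=f_{z_1z_2}-f_{y_1y_2}$.

The sum of the degree vectors of the positive nodes, minus that of the negative nodes, vanishes on the edges (v). Using it and the sets $E(U)$, we make $f_{y_1y_2}=f_{z_1z_2}=0$ in every cell. Then $\theta^+=\theta^-=:\theta$. From now on we work in one cell.

*Edges meeting $C$.* Reversing $\langle A\rangle$ in (13) shows that, for $v\in Y\cup M$, the coefficient $f_{va}$ is the same for all $a\in A$. The mirror statement holds for $B$.

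Consider a Hamiltonian cycle of $C$ made of the path $a_1a_2b_2b_1$ or $a_2a_1b_1b_2$ and edges of $E(A:B)\setminus E(I)$. Delete any one of the latter edges, and append the remaining path to $\rho$ by its end in $A$. The resulting paths are interchangeable in a tight tour, so all the deletable edges have the same coefficient. Every edge of $E(A:B)\setminus E(I)$ lies on such a cycle together with $a_3b_3$. Hence $f$ is constant on this edge set.

We now subtract multiples of $E(C)$, of $E(I)$, of the degree vectors of $M$, and of the teeth, in this order. This makes $f$ zero on $E(A:B)\setminus E(I)$, on $b_1b_2$, on $E(A:M)$, and on the teeth. Every $\langle A\rangle$ then has value 0, and every $\langle B\rangle$ has value $\beta:=f_{a_1a_2}$. Put $g(v):=f_{va_1}$ for $v\in Y$, and $g(v):=f_{vb_1}$ for $v\in Z\cup M$.

*The remaining edges.* The paths $\langle A\rangle\rho$, $\rho\langle A\rangle$ and $z_2y_2\langle A\rangle y_1m_1Wm_2z_1$ give

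$$\theta-f^T\rho=g(y_1)=g(y_2)=g(y_1)+g(y_2).$$

So $g=0$ on $Y$, and $\theta=f^T\rho$ for every order of $W$. The mirror paths then give $g=0$ on $Z$ and $\beta=0$.

Inserting $\langle A\rangle$ or $\langle B\rangle$ into $\rho$ between consecutive nodes $v,v'\in M$ gives $f_{vv'}=0$ and $g(v)+g(v')=0$. This covers all pairs in $M$ except $m_1m_2$.

Finally, compare the clean paths

$$W\psi\langle A\rangle,\qquad W\langle A\rangle y_1m_1m_2z_1z_2y_2,\qquad Wm_1y_1z_1m_2\langle B\rangle z_2y_2.$$

They give $f_{m_1m_2}=0$ and $f_{y_1z_1}=-g(m_2)$. Comparing $W\psi\langle B\rangle$ with $W\langle B\rangle z_1m_2m_1y_1y_2z_2$ gives $g(m_2)=g(w_i)$ for each $i$. Hence $g=0$ on $M$, and $f$ vanishes on $R$.

Now let $f^Tx=f_0$ hold for all tight tours. Then $f$ is balanced. So, given (1), $f^Tx$ is a constant plus a linear combination of the terms of (10). By Lemma 5, all coefficients in this combination are equal. The equation therefore follows from (1) and $\sigma(x)=1$. Since some tour uses two irregular edges, the face is proper, and it is a facet. □

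## 4. The rank before lifting

The parity argument of Lemma 4 takes only a few rounds of cuts if either operation has not been applied.

**Theorem 3.** *For every odd $N\ge5$, the inequalities $\mathcal I_N(1,2)$ and $\mathcal I_N(2,1)$ have Chvátal rank at most 4.*

*Proof.* In each cell we partition $E(A:M)$ into sets $D_1,D_2$ with $x(D_1)\le1$ and $x(D_2)\le1$ on $F$.

If $q=1$, take $D_1:=E(A:w_1)$ and $D_2:=E(A:\{m_1,m_2\})$. As $x(E(C))=|C|-1$, constraint (2) for $C\cup\{w_1\}$ gives $x(C:w_1)\le1$. So $x(D_1)\le1$ and $x(w_1:\{m_1,m_2\})\ge1$. The degree equations of $m_1$ and $m_2$ then give $x(D_2)\le1$.

If $t=1$, take $D_1:=E(a_3:M)$ and $D_2:=E(\{a_1,a_2\}:M)$. For $S=\{a_3\}$ and for $S=I$ we have $x(\delta(S))=2$ and

$$2x(S:C\setminus S)=x(\delta(S))+x(\delta(C\setminus S))-x(\delta(C))\ge2.$$

So $x(S:V\setminus C)\le1$, which gives both bounds.

By (11), we also have $x(D_i)\le2\xi$ and $x(D_i)\le2\eta$ on $F$. Average each of these with $x(D_i)\le1$ and round down, and also round the bound $x_{y_1z_1}<1$. We obtain

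$$x(D_i)\le\xi,\qquad x(D_i)\le\eta,\qquad x_{y_1z_1}=0\qquad\text{on }F^{(1)}.$$

Suppose that a point of $F^{(1)}$ has $|x(D_1)-x(D_2)|=1$. One of the two values is 1 and the other is 0, so $\xi=1$ and $\eta\ge1$. But (11) then gives $x(B:M)=0$ and $2\eta=1$, a contradiction. Thus $|x(D_1)-x(D_2)|<1$ on $F^{(1)}$, and $x(A:M)=2x(D_1)$ on $F^{(2)}$.

On $F^{(2)}$, equation (12) expresses the odd number $N$ as twice an integer affine form. Hence $F\cap P^{(3)}=F^{(3)}=\emptyset$. The minimum of $\sigma$ over $P^{(3)}$ is therefore positive, and $\sigma\ge1$ holds on $P^{(4)}$. □

## 5. The rank after lifting

In this section all cells have type $(2,2)$, so $n=16N$. The effect of the two operations is captured by the following relation.

**Lemma 6.** *A cell of type $(2,2)$ has nine positive and three negative paths that together use every edge an even number of times. Every node is an end of an even number of them.*

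*Proof.* Consider the clean paths of $C$

$$[a_1,a_3]:=a_1b_1b_2a_2b_4a_4b_3a_3,\qquad [a_1,a_4]:=a_1b_1b_2a_2b_3a_3b_4a_4,$$
$$[a_3,a_4]:=a_3b_3a_1b_1b_2a_2b_4a_4,$$

and their mirror images $[b_i,b_j]$. The twelve paths, with their signs, are

$$\begin{array}{ll|ll}
y_1m_1[a_1,a_3]w_1w_2m_2z_1z_2y_2&+& y_1m_1[b_1,b_3]w_1w_2m_2z_1z_2y_2&+\\
y_1m_1[a_1,a_4]w_2w_1m_2z_1z_2y_2&+& y_1m_1[b_1,b_4]w_2w_1m_2z_1z_2y_2&+\\
y_1m_1w_1[a_3,a_4]w_2m_2z_1z_2y_2&+& y_1m_1w_1[b_3,b_4]w_2m_2z_1z_2y_2&+\\
{}[a_1,a_3]y_1m_1w_1w_2m_2z_1z_2y_2&+& [b_1,b_3]z_1m_2w_2w_1m_1y_1y_2z_2&-\\
{}[a_1,a_4]y_2z_2z_1m_2w_2w_1m_1y_1&+& [b_1,b_4]z_2y_2y_1m_1w_1w_2m_2z_1&-\\
z_1m_2w_2w_1m_1y_1[a_3,a_4]y_2z_2&-& y_1m_1w_1w_2m_2z_1[b_3,b_4]z_2y_2&+
\end{array}$$

Each bracketed path occurs twice, as does each edge of $\delta(C)$ that is used. The three teeth outside $C$ occur twelve times. The remaining edges $y_1y_2$, $z_1z_2$, $m_1w_1$, $w_1w_2$, $w_2m_2$ and $w_1m_2$ occur 2, 8, 8, 10, 10 and 2 times. The statement about ends follows by counting degrees. □

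Both operations are needed here, since the paths use $a_4$ as well as $w_2$.

We next arrange the cells along an expander. By [3], there is $\varepsilon>0$ such that, for every large even $\nu$, some cubic graph $H$ on $\nu$ vertices has $|\delta_H(X)|\ge\varepsilon|X|$ whenever $|X|\le\nu/2$. Let $N\equiv15\pmod{30}$ be large, and put $\nu:=2N/15$. Then $H$ has an odd number $3\nu/2$ of edges.

Allot one cell, called a *port*, to each edge of $H$. Allot six cells to each vertex: a *separator*, four *helpers* and a *free cell*. This uses all $N$ cells. Fix a negative path in each port and a positive path in each separator. At each vertex, fix positive paths in two helpers and negative paths in the other two. Order the vertices of $H$ cyclically. Let $p_u$ be the last node of the separator of $u$, and $p'_u$ the first node of the next separator.

Let $J\subseteq\delta_H(u)$ have size 0 or 2. A *route* for $(u,J)$ is a path from $p_u$ to $p'_u$ through the following *pieces*:

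- the four helper paths of $u$;
- the port paths of the edges in $J$;
- any negative path of the free cell if $J=\emptyset$, and any positive one if $|J|=2$.

The pieces may come in any order and direction, provided that their signs alternate, starting and ending with a negative one. All edges of a route are regular. Let $\Omega_u(J)$ be the set of routes. It is nonempty, and its size is at most an absolute constant $L$.

An integer function on the four even subsets of a three-element set is affine, but in general its coefficients are only half-integer. The next lemma shows that integer functions of the edges of $G$ cannot produce such halves.

**Lemma 7.** *Suppose that $f\in\mathbb Z^E$ is constant on each of the four sets $\Omega_u(J)$. Then there are integers $\kappa$ and $\kappa_e$ such that its value on $\Omega_u(J)$ is $\kappa+\sum_{e\in J}\kappa_e$.*

*Proof.* Write $p,p'$ for $p_u,p'_u$. Put $\pi_p:=0$, and $\pi_j:=f_{pj}$ for each end $j$ of a negative piece.

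In any route, let $j,j'$ be ends of different negative pieces, and let $i$ be $p'$ or an end of a positive piece. There are at least two positive pieces, so the pieces can be rearranged into a route beginning $p\,j\cdots j'\,i$. Reversing $j\cdots j'$ gives another route for the same $J$. Hence

$$f_{ij}-\pi_j=f_{ij'}-\pi_{j'}.$$

The two negative helpers occur in every route, so this integer depends only on $i$. Call it $\pi_i$. Then $f_{ij}=\pi_i+\pi_j$ for every route edge between different cells.

Define the *weight* of a piece as its $f$-value plus the $\pi$-values of its ends. The value of a route is $\pi_{p'}$ plus the weights of its pieces. By hypothesis, all positive paths of the free cell have a common weight $\theta^+$, and all negative ones a common weight $\theta^-$. Lemma 6 shows that $9\theta^++3\theta^-$ is even, so $\theta^+-\theta^-$ is even.

Take for $\kappa$ the value on $\Omega_u(\emptyset)$, and for $\kappa_e$ the weight of port $e$ plus $(\theta^+-\theta^-)/2$. □

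An *assignment* gives each edge $e$ of $H$ to one of its ends. We record the choice by a bit $\zeta_e$, and let $J_u$ be the set of edges given to $u$. For a vertex $o$, let $\mathcal O_o$ be the set of assignments with $|J_u|$ even for all $u\ne o$. As $H$ is connected, this is a nonempty affine space over $GF(2)$.

Call an edge set $D$ of $H$ *small* if $|D|<\varepsilon\nu/2$. By expansion, $H-D$ then has a component with more than $\nu/2$ vertices. Choose $o$ in this component, and let $\Pr_D$ be the distribution of $(\zeta_e)_{e\in D}$ for a uniform element of $\mathcal O_o$. Flipping the bits along a path in $H-D$ shows that the choice of $o$ does not matter. Consequently:

- $\Pr_D$ is uniform on an affine space;
- $\Pr_D$ is a marginal of $\Pr_{D'}$ whenever $D\subseteq D'$ and $D'$ is small;
- if $\delta_H(u)\subseteq D$, then $|J_u|$ is even with probability 1, because $u\ne o$.

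We may therefore drop the subscript $D$.

A *state* $s$ consists of an edge set $D$ with $|D|+3<\varepsilon\nu/2$, an assignment $\varphi$ of $D$ with positive probability, and a set of *settled* vertices. Each settled vertex $u$ has $\delta_H(u)\subseteq D$ and a fixed route in $\Omega_u(J_u)$.

For each unsettled $u$, draw $J_u$ from $\Pr(\cdot\mid\varphi)$ and then a route uniformly from $\Omega_u(J_u)$. Do this independently for different $u$. The routes and the separators form a random closed walk. Let $x(s)$ be the expectation of its vector of edge multiplicities.

**Lemma 8.** *For every state $s$ we have $x(s)\in F$.*

*Proof.* The walk visits each node outside the ports exactly once. The port of $e=uv$ is traversed $\Pr(e\in J_u\mid\varphi)+\Pr(e\in J_v\mid\varphi)=1$ times in expectation. All edges used are regular, and every traversal of a cell is clean. This gives (1) and $\sigma(x(s))=0$.

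If a cut separates two nodes outside the ports, every outcome crosses it at least twice. Otherwise one shore $S$ consists of port nodes. Choose a port meeting $S$. Each traversal of this port is preceded and followed by nodes outside the ports, and so accounts for at least two crossings. In both cases $x(s)(\delta(S))\ge2$. □

**Lemma 9.** *If the edge set $D$ of a state $s$ satisfies $|D|+3+r(12L+1)<\varepsilon\nu/2$, then $x(s)\in P^{[r]}$.*

*Proof.* The case $r=0$ is Lemma 8. Let $r\ge1$, and fix $f\in\mathbb Z^E$ and $f_0\in\mathbb Z$. We must write $x(s)$ as a convex combination of points of $P^{[r-1]}$ outside the strip $f_0<f^Tx<f_0+1$. By induction, every state with at most $|D|+12L+1$ edges gives a point of $P^{[r-1]}$. We may thus assume that $x(s)$ lies in the strip.

To *settle* a set $X$ of at most $4L$ unsettled vertices, add their incident edges to $D$, draw the new bits jointly from $\Pr(\cdot\mid\varphi)$, and draw a uniform route from $\Omega_u(J_u)$ for each $u\in X$. This gives a random state $s'$. Since the distributions are consistent, the expectation of $x(s')$ is $x(s)$.

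Call an unsettled vertex $u$ *active* if $f$ is not constant on $\Omega_u(J)$ for some $J$ with $\Pr(J_u=J\mid\varphi)>0$. This probability is then at least $1/4$, because $J_u$ is uniform on at most four sets.

*Case 1: there are at least $4L$ active vertices.* Settle a set $X$ of $4L$ of them. For each $u\in X$, fix routes $\omega_u^+,\omega_u^-$ in a set $\Omega_u(J)$ as above, with $f^T\omega_u^+\ge f^T\omega_u^-+1$. The two routes are drawn with the same probability $\epsilon_u\ge1/(4L)$.

Replace $\omega_u^-$ by $\omega_u^+$ whenever it is drawn. The expected point becomes $x(s)+d$, where

$$d:=\sum_{u\in X}\epsilon_u(\omega_u^+-\omega_u^-),\qquad f^Td\ge1.$$

The opposite replacement gives $x(s)-d$. Both points lie in $P^{[r-1]}$ by convexity. They lie outside the strip, and their midpoint is $x(s)$.

*Case 2: there are fewer than $4L$ active vertices.* Settle all of them. It suffices to treat each outcome $s'$, whose assignment we denote by $\varphi'$. It has no active vertex.

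At an unsettled vertex $u$, the $f$-value of the route is determined by $J_u$, which has one, two or four possible values. It agrees with an affine function of the three bits at $u$ that has integer coefficients. This is immediate for one or two possible values, and it is Lemma 7 for four. Summing over $u$, we get an integer affine function $\Phi$ of the bits such that $f^Tx(s')$ is its termwise expectation given $\varphi'$. The same $\Phi$ serves after conditioning on one more bit.

Given $\varphi'$, each bit is constant or uniform. Two uniform bits are equal, complementary or independent. Being equal or complementary is an equivalence relation, since any three bits have a joint distribution. Choose one representative in each class, and rewrite $\Phi$ as $\kappa+\sum\kappa_e\zeta_e$ over the representatives, with integer coefficients. Then

$$f^Tx(s')=\kappa+\tfrac12\sum\kappa_e.$$

If this number is an integer, $x(s')$ is outside the strip. Otherwise some $\kappa_e$ is odd. Conditioning on $\zeta_e$ leaves the other representatives uniform. So $x(s')$ is the midpoint of the points of two states with integer values $f^Tx(s')\pm\kappa_e/2$. In all, we have added at most $12L+1$ edges to $D$. □

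We can now state the main result.

**Theorem 4.** *There is a constant $\varepsilon'>0$ such that the following holds for all sufficiently large $N\equiv15\pmod{30}$, with $n=16N$.*

*(a) The inequalities $\mathcal I_N(1,2)$ and $\mathcal I_N(2,1)$ define STSP facets of Chvátal rank at most 4.*

*(b) The inequality $\mathcal I_N(2,2)$ is obtained from the first by duplicating $N$ nodes through clique lifting, and from the second by cloning $N$ edges once each. It defines a facet, as do all intermediate inequalities.*

*(c) The Chvátal rank and the split rank of $\mathcal I_N(2,2)$ both lie between $\varepsilon'n$ and $n+1$.*

*Proof.* Parts (a) and (b) follow from Lemma 3 and Theorems 2 and 3.

Apply Lemmas 8 and 9 to the state with $D=\emptyset$. Its point has $\sigma=0$ and belongs to $P^{[r]}$ whenever $3+r(12L+1)<\varepsilon\nu/2$. Since $n=120\nu$, this proves the lower bound.

The upper bound is a standard induction on faces; compare [2,8]. For $T\subseteq E$ with $|T|\le n$, let $F_T:=\{x\in F:x_e=1\text{ for }e\in T\}$. We claim that $F_T^{(n-|T|)}=\emptyset$. For $|T|=n$ this holds because $F$ contains no tour. For $|T|<n$, induction gives $x_e<1$ on $F_T^{(n-|T|-1)}$ for every $e\notin T$. One more round gives $x_e=0$ for all these edges, which contradicts $x(E)=n$. Thus $F^{(n)}=\emptyset$, and $\sigma\ge1$ holds on $P^{(n+1)}$. □

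In particular, along each sequence in (b), some single application of the operation increases the Chvátal rank of a facet.

## 6. Conclusions

For the symmetric TSP, the two parts of the question in [6] have opposite answers. Clique lifting preserves mod-$k$ cuts for every $k$, and so does valid edge cloning of facets other than nonnegativity facets. Therefore the separation algorithm of [6] for maximally violated mod-$k$ cuts covers all these extensions of a mod-$k$ facet, with no need to inspect its multipliers. For higher ranks no comparable statement holds: repeated use of either operation can take a facet from Chvátal rank at most 4 to linear split rank.

We do not know whether an unbounded increase can start from rank 2 or 3, or how large the increase caused by duplicating a single node can be. The corresponding questions for the asymmetric TSP are not addressed here.

## References

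1. Balas, E., Fischetti, M. (1993): A lifting procedure for the asymmetric traveling salesman polytope and a large new class of facets. Math. Program. **58**, 325–352
2. Bockmayr, A., Eisenbrand, F., Hartmann, M., Schulz, A.S. (1999): On the Chvátal rank of polytopes in the 0/1 cube. Discr. Appl. Math. **98**, 21–27
3. Bollobás, B. (1988): The isoperimetric number of random regular graphs. Eur. J. Comb. **9**, 241–244
4. Boyd, S.C., Cunningham, W.H., Queyranne, M., Wang, Y. (1995): Ladders for travelling salesmen. SIAM J. Optim. **5**, 408–420
5. Buresh-Oppenheim, J., Galesi, N., Hoory, S., Magen, A., Pitassi, T. (2006): Rank bounds and integrality gaps for cutting planes procedures. Theory Comput. **2**, 65–90
6. Caprara, A., Fischetti, M., Letchford, A.N. (2000): On the separation of maximally violated mod-$k$ cuts. Math. Program. **87**, 37–56
7. Chvátal, V., Cook, W., Hartmann, M. (1989): On cutting-plane proofs in combinatorial optimization. Linear Algebra Appl. **114/115**, 455–499
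8. Cook, W., Dash, S. (2001): On the matrix-cut rank of polyhedra. Math. Oper. Res. **26**, 19–30
9. Fischetti, M. (1992): Three lifting theorems for the asymmetric traveling salesman polytope. In: Proc. 2nd IPCO Conference, Carnegie Mellon University, pp. 260–273
10. Goemans, M.X., Bertsimas, D.J. (1993): Survivable networks, linear programming relaxations and the parsimonious property. Math. Program. **60**, 145–166
11. Grigoriev, D. (2001): Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. Theor. Comput. Sci. **259**, 613–622
12. Hartmann, M., Queyranne, M., Wang, Y. (1999): On the Chvátal rank of certain inequalities. In: Integer Programming and Combinatorial Optimization, Lect. Notes Comput. Sci. **1610**, Springer, Berlin, pp. 218–233
13. Naddef, D., Rinaldi, G. (1993): The graphical relaxation: A new framework for the symmetric traveling salesman polytope. Math. Program. **58**, 53–88
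14. Oswald, M., Reinelt, G., Theis, D.O. (2007): On the graphical relaxation of the symmetric traveling salesman polytope. Math. Program. **110**, 175–193
15. Schrijver, A. (1986): Theory of Linear and Integer Programming. John Wiley & Sons, New York
16. Theis, D.O. (2007): On the facial structure of symmetric and graphical traveling salesman polyhedra. arXiv:0712.1269
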